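\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ba}{\bar{\alpha}}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}

\title{Conditional predictive inference with exactly normalized\\ $L^k$-coverage at the optimal sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction sets whose function-weighted conditional miscoverage rate has $L^k$-norm at most $\alpha$ over a random weight function, a target proposed by Lee and Ren (2025). Their theorem controls a surrogate in which the normalizing constant of each weight is replaced by an estimate. It requires an integer $k$, and on a group of probability $\mu$ their set is typically trivial until the sample size reaches order $k(\alpha\mu)^{-k}$. We give a procedure that controls the original target, with the true unknown normalizing constants, in finite samples and without distributional assumptions. It applies to every real $k\ge1$ and every distribution over bounded weights. When the weights have mean at least $\mu$, order $k/(\alpha\mu)$ observations suffice, and in the absence of ties the attained norm is within $10k/(n\mu)$ of $\alpha$. Among rules that threshold the score, its conservativeness is minimax optimal up to a universal constant, jointly in $n$, $k$, $\alpha\le1/2$ and $\mu$. The main tool is a coupling that bounds the $k$-th moment of an out-of-sample error rate by an in-sample moment, at the price of replacing $\lceil k\rceil$ observations.
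\end{abstract}

\section{Introduction}

Suppose we observe i.i.d.\ pairs $(X_1,Y_1),\dots,(X_n,Y_n)\in\mathcal X\times\mathcal Y$ and a new feature $X_{n+1}$, and want a set $\widehat C(X_{n+1})$ that is likely to contain the outcome $Y_{n+1}$. Conformal prediction \citep{vovk2005} ensures
\[
\PP\{Y_{n+1}\notin\widehat C(X_{n+1})\}\le\alpha
\]
whatever the data distribution. This bound is an average, and it allows much larger error rates on parts of the feature space. Requiring it at every value of a continuous feature, however, forces uninformative sets \citep{vovk2012,barber2021}.

\citet{lee2025} proposed an intermediate goal. One draws a weight function at random, for instance a kernel with a random center, and asks that the miscoverage rate in the reweighted population have $L^k$-norm at most $\alpha$. The larger $k$ is, the rarer the badly covered neighborhoods must be. Their main theorem reaches this goal with two qualifications: the weights are normalized by estimates of their means, and the required sample size is exponential in $k$, which leads them to recommend $k=2$.

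In this work we remove both qualifications and determine the sample size that the problem requires.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. We set $\min\emptyset=\infty$, and $d/0=\infty$ for $d>0$. For a random variable $Z$, the norm $\|Z\|_q=(\E|Z|^q)^{1/q}$ integrates over everything that is random. For a quantity $g_f$ indexed by a function $f$ with distribution $\Pi$, the norm
$\|g_f\|_\Pi=(\int|g_f|^k\,\Pi(df))^{1/k}$
integrates over $f$ alone.

\subsection{Problem setup}
The calibration data $\D=(X_i,Y_i)_{i\in[n]}$ and the test point are i.i.d.\ from an unknown distribution $P$. We are given a level $\alpha\in(0,1)$, a real number $k\ge1$, a score $s:\mathcal X\times\mathcal Y\to\R$, and a distribution $\Pi$ on functions $f:\mathcal X\to[0,1]$ for which $(f,x)\mapsto f(x)$ is measurable. The score and $\Pi$ may depend on independent training data, on which we condition. The target will not change when a weight is rescaled, so any nonnegative weights with known bounds can be brought to this form. No common bound is needed.

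Let $S_i=s(X_i,Y_i)$. A \emph{threshold rule} is a measurable function $T$ of $\D$ with values in $\R\cup\{\infty\}$. It defines the prediction set $\widehat C(x)=\{y:s(x,y)\le T\}$, which is all of $\mathcal Y$ when $T=\infty$.

\subsection{Overview of results and contributions}
For this summary, suppose that $\E f(X)\ge\mu$ for all $f$. The procedure does not use $\mu$, and its validity needs no such condition.

\medskip\noindent\textbf{Exact normalization, for every real $k$.}
We add $\lceil k\rceil+(k+1)/2$ to each weighted count of errors and choose the smallest threshold at which the resulting error rates have $L^k(\Pi)$-norm at most $\alpha$. This rule attains the $L^k$-coverage guarantee with the true normalizing constants, for every $n$ (Theorem~\ref{thm:main}).

\medskip\noindent\textbf{A sample size linear in $k$.}
The rule is informative once $n$ is of order $k/(\alpha\mu)$, and without ties its norm falls short of $\alpha$ by at most $10k/(n\mu)$ (Theorem~\ref{thm:tight}). The earlier procedure can need order $k(\alpha\mu)^{-k}$ observations (Proposition~\ref{prop:LR}).

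\medskip\noindent\textbf{Matching lower bounds.}
The minimax expected amount by which a valid threshold rule falls short of the level $\alpha\le1/2$ is of order
\[
\min\Big\{\alpha,\ \frac{k}{n\mu}+\sqrt{\frac{\alpha}{n\mu}}\Big\},
\]
and our rule attains it (Theorems~\ref{thm:tight} and~\ref{thm:lower}). The lower bound holds even if the feature distribution is known. Not knowing the normalizing constants therefore costs at most a constant factor in this rate.

\subsection{Related work}
Relaxations of conditional coverage include weighted coverage over a class of functions \citep{gibbs2025,bairaktari2025} and localization \citep{guan2023,hore2023,son2026}. Guarantees conditional on the calibration data are studied by \citet{vovk2012} and \citet{bates2021}. \citet{min2026} and \citet{isaev2026} bound averaged or $L^p$ errors of conditional coverage under regularity conditions. Distribution-free control of the second moment of conditional miscoverage was introduced by \citet{lee2023} for repeated measurements. The closest work to ours is \citet{lee2025}, which we review in Section~\ref{sec:target}.

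For $k=1$, unknown normalizing constants have been handled in special cases. \citet{tibshirani2019} treat a single weight function. \citet{bhattacharyya2024} and \citet{bhattacharyya2026} treat averages over disjoint groups, where one can condition on all group memberships. To our knowledge, exact control with a correction of order $1/n$ was not available for general overlapping weights.

Several of our ingredients are borrowed. Padding an empirical risk with worst-case losses and comparing with a less conservative threshold is the method of conformal risk control \citep{angelopoulos2024}; see \citet{feldman2026} for the functionals of the test loss to which it extends. Exchanging a test point with a sample point is standard in the study of algorithmic stability \citep{bousquet2002}. Rejection sampling, which we use only in the proofs, was applied to prediction sets by \citet{park2022}. We also use a moment bound of \citet{ahle2022}. The new ingredient is the coupling inequality in Lemma~\ref{lem:coupling}.

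\section{Inferential target}\label{sec:target}

\subsection{Background: the $L^k$-coverage guarantee}
For a fixed $f$ and $(X,Y)\sim P$, define
\[
\mu_f=\E f(X),\qquad r_f(t)=\frac{\E[f(X)\One{s(X,Y)>t}]}{\mu_f},\qquad R(t)=\|r_f(t)\|_\Pi,
\]
with $r_f=0$ if $\mu_f=0$. Given the data, the $f$-weighted miscoverage rate of a rule $T$ is $\ba_\D(f)=r_f(T)$. If $f$ is the indicator of a group, this is the miscoverage rate within the group. If $f$ is a kernel, it is a local average of the feature-conditional miscoverage rate.

We call $T$ \emph{valid} if, for $f\sim\Pi$ independent of $\D$,
\begin{equation}\label{eq:target}
\|\ba_\D(f)\|_k=\big(\E R(T)^k\big)^{1/k}\le\alpha\qquad\text{for every }P.
\end{equation}
This is the target in equation (10) of \citet{lee2025}, who write $P_f$ for $\Pi$. By Markov's inequality it gives $\PP\{\ba_\D(f)\ge\lambda\alpha\}\le\lambda^{-k}$ for $\lambda>1$, which explains the interest in large $k$.

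\subsection{The guarantee with estimated normalization}
For an integer $k$, \citet{lee2025} use the blocks $B_i=\{(i-1)k+1,\dots,ik\}$. From $m'$ blocks of training features $X_j'$ they estimate $\mu_f$ by $\gamma(f)$, where
\[
\gamma(f)^k=\frac{1}{m'+1}\Big(1+\sum_{i\le m'}\prod_{j\in B_i}f(X'_j)\Big).
\]
With $m=\lfloor n/k\rfloor$, they draw $f_1,\dots,f_m,f$ i.i.d.\ from $\Pi$ and let $T_{\rm LR}$ be the smallest $t\ge0$ such that
\begin{equation}\label{eq:LR}
\frac1{\gamma(f)^k}+\sum_{i\le m}\prod_{j\in B_i}\frac{f_i(X_j)\One{S_j>t}}{\gamma(f_i)}
\le\alpha^k\sum_{i\le m}\prod_{j\in B_i}\frac{f_i(X_j)}{\gamma(f_i)}.
\end{equation}
Their Theorem 1 (for $k=2$) and Theorem 3 (for integer $k$) state that $\|\mu_f\,r_f(T_{\rm LR})/\gamma(f)\|_k\le\alpha$, where $f$ is the draw used in~\eqref{eq:LR}. The following proposition quantifies the two limitations of this result.

\begin{proposition}\label{prop:LR}
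\textup{(a)} If $\Pi$ is the point mass at the indicator of a group of probability $\mu$, then $\PP\{T_{\rm LR}<\infty\}\le(n/k)(\alpha\mu)^k$.

\textup{(b)} Let $k=2$. There are a score and a distribution $\Pi$ such that, for every fixed $\alpha$ and $m'$,
\[
\liminf_{n\to\infty}\ \sup_P\ \|r_f(T_{\rm LR})\|_2\ge1/\sqrt2.
\]
\end{proposition}

Thus the surrogate guarantee does not imply~\eqref{eq:target}, even approximately. All proofs are in the appendices.

\section{Inference with exactly normalized $L^k$-coverage}

\subsection{The procedure}
We evaluate every weight function on the whole calibration sample. Let
\[
F_f=\sum_{i=1}^nf(X_i),\qquad A_f(t)=\sum_{i=1}^nf(X_i)\One{S_i>t}.
\]
For a padding constant $c\ge0$, define
\begin{equation}\label{eq:tc}
\hat r_{f,c}(t)=1\wedge\frac{A_f(t)+c}{F_f},\qquad
t_c=\min\big\{t\in\R:\|\hat r_{f,c}(t)\|_\Pi\le\alpha\big\},
\end{equation}
with $\hat r_{f,c}=1$ if $F_f=0$. The norm in~\eqref{eq:tc} is a nonincreasing, right-continuous step function of $t$. It equals $1$ below the smallest score and jumps only at scores. Hence $t_c$ is one of the scores or $\infty$. Throughout, we put
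\[
J=\lceil k\rceil,\qquad a=\frac{k+1}{2},\qquad \hat t=t_{a+J}.
\]

\begin{algorithm}[h]
\caption{Prediction with exactly normalized $L^k$-coverage}\label{alg:main}
\KwIn{Calibration data $\D$, score $s$, distribution $\Pi$, level $\alpha$, exponent $k\ge1$, test input $X_{n+1}$.}

\textbf{Step 1:} Compute $S_1,\dots,S_n$ and set $c=\lceil k\rceil+(k+1)/2$.

\textbf{Step 2:} By bisection, find the smallest $\hat t\in\{S_1,\dots,S_n\}$ such that
\[
\int\Big(1\wedge\frac{\sum_if(X_i)\One{S_i>\hat t}+c}{\sum_if(X_i)}\Big)^k\,\Pi(df)\le\alpha^k,
\]
and set $\hat t=\infty$ if there is none.

\KwOut{$\widehat C(X_{n+1})=\{y:s(X_{n+1},y)\le\hat t\}$.}
\end{algorithm}

\subsection{Theoretical guarantees}
Our main result is that this rule satisfies~\eqref{eq:target}.

\begin{theorem}\label{thm:main}
For every $P$, $\Pi$, $n\ge1$, $\alpha\in(0,1)$ and real $k\ge1$, the prediction set of Algorithm~\ref{alg:main} satisfies
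\[
\|\ba_\D(f)\|_k\le\alpha .
\]
If $\Pi$ is concentrated on indicator functions, the threshold $t_J\le\hat t$ has the same property.
\end{theorem}

\begin{remark}[Idea of the proof]
The threshold depends on all the weight functions at once, and through their denominators it depends on the data in a non-monotone way. We avoid analyzing this dependence. The extra padding $J$ ensures that $\hat t(\D)\ge t_a(\D')$ whenever $\D'$ differs from $\D$ in at most $J$ positions. For each fixed $f$, this property alone bounds the $k$-th moment of the true error rate at $\hat t$ by that of an in-sample error rate at $t_a$. One replacement exchanges the test point with a sample point. The other $J-1$ absorb the tilt of the sampling distribution caused by the remaining power $k-1$. The padding $a$ pays for passing from indicators to general weights.
\end{remark}

To measure the cost of the padding, define
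\[
\Delta_q=\Big\|1\wedge\frac{q}{n\mu_f}\Big\|_\Pi,\qquad \delta=\Big\|\frac1{n\mu_f}\Big\|_\Pi .
\]
Then $\Delta_q\le q\delta$, and $\delta\le1/(n\mu)$ if $\mu_f\ge\mu$ for all $f$.

\begin{theorem}\label{thm:tight}
Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item[(a)] If $s(X,Y)$ has no atoms, then $\alpha-10\Delta_k\le\|\ba_\D(f)\|_k\le\alpha$.
\item[(b)] For every $P$, every $t\in\R$ and every real $q\ge k$,
\[
\PP\{\hat t>t\}\le\Big(\frac{R(t)+7\Delta_q}{\alpha}\Big)^q.
\]
In particular, $\PP\{\hat t=\infty\}\le(7\Delta_k/\alpha)^k$. If $R(t)\le\alpha-\epsilon$ for some $\epsilon\ge14k\delta$, then
$\PP\{\hat t>t\}\le\exp\{-\epsilon^2/(28\alpha\delta)\}$.
\item[(c)] If $s(X,Y)$ has no atoms, then
$\E\big(\alpha-R(\hat t)\big)_+\le\min\{\alpha,\ 14k\delta+5\sqrt{\alpha\delta}\}$.
\end{enumerate}
\end{theorem}

Part (a) is the analogue of the two-sided bound for split conformal prediction, with a gap of order $1/n$. Part (b) says that, with high probability, our set is contained in the set that an oracle who knows $P$ would use at the level $\alpha-\epsilon$. No dimension or covering number of the function class appears.

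\begin{remark}[Sample sizes]
Take a single group with $\alpha=\mu=0.1$. By Proposition~\ref{prop:LR}, a finite $T_{\rm LR}$ with probability $1/2$ requires $n\ge10^4$ for $k=2$ and $n\ge2.5\times10^{10}$ for $k=5$. Algorithm~\ref{alg:main} returns a finite threshold once the group contains $35$ and $80$ calibration points respectively, that is, for $n$ near $350$ and $800$.
\end{remark}

\subsection{Lower bounds}
The rules in the next theorem may use independent auxiliary randomness. Part (a) applies to each distribution separately, and part (b) is a minimax bound.

\begin{theorem}\label{thm:lower}
Let $T$ be any valid threshold rule.
\begin{enumerate}
\item[(a)] Suppose there are points $x_1,\dots,x_K$ such that $\max_jf(x_j)\ge1/2$ for $\Pi$-almost every $f$, and $\sup_ys(x_j,y)=\infty$ for each $j$. Then for every $P$,
\[
\PP\{T<\infty\}\le K\,(3e\alpha/\Delta_k)^k .
\]
\item[(b)] Let $\mathcal X=\{0,1\}$, $\mathcal Y=\R$ and $s(x,y)=|y|$, and let $\Pi$ be the point mass at $f(x)=x$. For $\mu\in(0,1]$, let $\mathcal P_\mu$ be the set of distributions with $\PP\{X=1\}=\mu$ and an atomless score. If $\alpha\le1/2$, then
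\[
\sup_{P\in\mathcal P_\mu}\E\big(\alpha-R(T)\big)_+\ge\frac1{3072}\min\Big\{\alpha,\ \frac k{n\mu}+\sqrt{\frac\alpha{n\mu}}\Big\}.
\]
For this part, $T$ need only satisfy~\eqref{eq:target} on $\mathcal P_\mu$.
\end{enumerate}
\end{theorem}

Part (b) matches Theorem~\ref{thm:tight}(c), which holds for every $\Pi$, up to a universal constant. Part (a) complements Theorem~\ref{thm:tight}(b). Our threshold is finite with high probability when $\Delta_k\ll\alpha$, and every valid threshold is infinite with high probability when $\Delta_k\gg K^{1/k}\alpha$. For Gaussian kernels of bandwidth $h$, one can take $K$ to be the number of balls of radius $h$ needed to cover the centers. Once $k\ge\log K$, the two conditions agree up to a universal constant for every $P$.

\subsection{Extensions}
We record two variants of the procedure. The first is for a distribution $\Pi$ from which we can only sample. Draw $f_1,\dots,f_m$ i.i.d.\ from $\Pi$, independently of $\D$, and set
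\begin{equation}\label{eq:mc}
\hat t_{\rm MC}=\min\Big\{t\in\R:\frac1{m+1}\Big(1+\sum_{l=1}^m\hat r_{f_l,a+J}(t)^k\Big)\le\alpha^k\Big\}.
\end{equation}
The second is for a distribution $\Pi$ that puts masses $\pi_g$ on the indicators of finitely many disjoint groups $g$. In this case only one group needs padding:
\begin{equation}\label{eq:part}
\hat t_{\rm part}=\min\Big\{t\in\R:\max_g\Big(\pi_g\,\hat r_{g,J}(t)^k+\sum_{g'\ne g}\pi_{g'}\,\hat r_{g',0}(t)^k\Big)\le\alpha^k\Big\}.
\end{equation}

\begin{theorem}\label{thm:ext}
The rules~\eqref{eq:mc} and~\eqref{eq:part} are valid for every real $k\ge1$. Moreover, for $t\in\R$,
\[
\PP\{\hat t_{\rm MC}>t\}\le\Big(\frac{R(t)+7\Delta_k}{\alpha}\Big)^k+\frac1{(m+1)\alpha^k}.
\]
\end{theorem}

The rule~\eqref{eq:mc} needs at least $\alpha^{-k}-1$ draws from $\Pi$ to be finite, but these draws use no labeled data. For $k=1$, the correction in~\eqref{eq:part} is at most $\max_{g:F_g>0}\pi_g/F_g$, which is the correction of \citet{bhattacharyya2026}. Thus~\eqref{eq:part} extends their rule to all $k\ge1$.

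\subsection{Remark on letting $k$ grow}
\citet{lee2025} argue heuristically that a large $k$ approaches coverage for all weights simultaneously. Our results give a precise version for any $k=k_n\to\infty$ with $k_n=o(n)$. Fix $P$ and $\Pi$ with $\inf_f\mu_f>0$, and let $R_\infty(t)$ be the $\Pi$-essential supremum of $r_f(t)$. If $R_\infty(t)<\alpha$, then $\PP\{\hat t>t\}\to0$ by Theorem~\ref{thm:tight}(b) with $q=k_n$. If $R_\infty(t)>\alpha$, then Theorem~\ref{thm:main} gives $\PP\{\hat t\le t\}\le(\alpha/R(t))^{k_n}\to0$, because $R(t)\to R_\infty(t)$. So $\hat t$ converges in probability to the $L^\infty$ oracle threshold whenever $R_\infty$ crosses $\alpha$ at a single point.

\section{Discussion}
The $L^k$-coverage guarantee can be attained as originally stated, for all real $k\ge1$, with a number of labeled observations that grows linearly in $k$. In general this growth is necessary.

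Some questions remain. We have not optimized the constants, and our lower bounds concern rules that apply one threshold to a given score. For small $k$ and many nearly disjoint weights, the bound for individual distributions leaves a factor $K^{1/k}$, and~\eqref{eq:part} shows that less padding is possible for special classes. It would also be useful to learn a feature-dependent threshold from the calibration data while keeping the exact guarantee.

\appendix

\section{Auxiliary results}

\subsection{The coupling inequality}

\begin{lemma}\label{lem:coupling}
Let $N\ge1$, and let $W=(W_1,\dots,W_N)$ be i.i.d.\ from a distribution $Q$ on a measurable space $\mathcal W$. Let $V:\mathcal W\to[0,1]$ be such that $V_i=V(W_i)$ is uniform. Put
\[
\beta(v)=\E\big[(\mathrm{Bin}(N,v)/N)^k\big],
\]
and let $u,\tilde u:\mathcal W^N\to[0,1]$ be measurable.
\begin{enumerate}
\item[(a)] If $u(w)\le\tilde u(w')$ whenever $w$ and $w'$ differ in at most $J$ positions, then
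\[
\E\,\beta(u(W))\le\E\Big[\Big(\frac{\#\{i:V_i<\tilde u(W)\}}N\Big)^k\Big].
\]
\item[(b)] If $u(w)\ge\tilde u(w')$ for all such pairs, then
\[
\E\,\beta(u(W))\ge\E\Big[\Big(\frac{\#\{i:V_i\le\tilde u(W)\}}N\Big)^k\Big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell=J-1$, so that $\ell\ge k-1$, and define
\[
h(m)=\frac{(m+1)^k-m^k}{N^k}=\frac k{N^k}\int_0^1(m+y)^{k-1}\,dy .
\]
For $v\in(0,1)$, let $p$ be the mass function of $\mathrm{Bin}(N-1,v)$, and put $Z(v)=\sum_mh(m)p(m)$ and $p'=hp/Z(v)$. Differentiating the polynomial $\beta$ gives $\beta'(v)=NZ(v)$. Also $\beta(0)=0$.

\emph{Step 1: there is a coupling of $L\sim p$ and $L'\sim p'$ with $L\le L'\le L+\ell$.}
Recall that a nondecreasing likelihood ratio implies stochastic ordering. Since $h$ is nondecreasing, $L'$ is stochastically at least $L$.

Next consider the ratio $p(m-\ell)/p'(m)$ on the union of the two supports. It is $0$ for $m<\ell$ and $\infty$ for $m>N-1$. For $\ell\le m\le N-1$ it is a positive constant times
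\[
\frac{\prod_{j=0}^{\ell-1}(m-j)}{h(m)}\cdot\frac1{\prod_{j=0}^{\ell-1}(N-m+j)} .
\]
The second factor is nondecreasing in $m$. So is the first, because for each $y\in(0,1)$,
\[
\frac{(m+y)^{k-1}}{\prod_{j=0}^{\ell-1}(m-j)}=(m+y)^{k-1-\ell}\prod_{j=0}^{\ell-1}\frac{m+y}{m-j}
\]
is a product of positive nonincreasing functions of $m$. Hence $L+\ell$ is stochastically at least $L'$. Generating $L$ and $L'$ from one uniform variable through their quantile functions gives both inequalities at once.

\emph{Step 2: coupling the samples.}
Fix $i\in[N]$ and $z\in\mathcal W$ with $v=V(z)\in(0,1)$. Let $W'$ have $W'_i=z$, and let its other coordinates have density $h(\#\{l\ne i:V(w_l)<v\})/Z(v)$ with respect to $Q^{N-1}$. We couple $W'$ with $W\sim Q^N$ as follows.

Take $(L,L')$ from Step 1. Independently, order the positions $l\ne i$ uniformly at random, and draw independent $\xi_l\sim Q(\cdot\mid V<v)$, $\zeta_l\sim Q(\cdot\mid V\ge v)$ and $W_i\sim Q$. Set $W_l=\xi_l$ in the first $L$ positions and $W_l=\zeta_l$ in the others. Define $W'_l$ in the same way from $L'$. Both vectors have the required laws, because the tilt depends only on the number of coordinates with $V<v$. They differ in at most $\ell+1=J$ positions.

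\emph{Step 3: conclusion.}
The $V_i$ are almost surely distinct. With $\rho_i=\#\{l:V_l<V_i\}$, telescoping gives
\[
\Big(\frac{\#\{i:V_i<\tilde u(W)\}}N\Big)^k=\sum_{i=1}^Nh(\rho_i)\One{V_i<\tilde u(W)}.
\]
Given $W_i=z$, the $i$-th summand has expectation $Z(v)\,\PP\{\tilde u(W')>v\}$, where $v=V(z)$. Under the hypothesis of (a), Step 2 shows that this is at least $Z(v)\,Q^N\{u>v\}$. Integrating over $z\sim Q$ and summing over $i$, the right side of (a) is at least
\[
\int_0^1\beta'(v)\,Q^N\{u>v\}\,dv=\E\,\beta(u(W)).
\]
For (b), the telescoping identity also holds with $V_i\le\tilde u(W)$ on both sides. Step 2 now gives $\PP\{\tilde u(W')\ge v\}\le Q^N\{u\ge v\}$, and we integrate in the same way.
\end{proof}

\subsection{Moment bounds and the effect of replacements}
Part (i) of the next lemma is due to \citet{ahle2022}. We include its short proof.

\begin{lemma}\label{lem:moments}
Let $H$ be a finite sum of independent $[0,1]$-valued variables, with $\E H=\lambda$. Let $q\ge1$ and $a_q=(q+1)/2$. Then:
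\begin{enumerate}
\item[(i)] $\|H\|_q\le\lambda+q/2$;
\item[(ii)] $\|1/(z+H)\|_q\le1/(z-a_q+\lambda)$ for $z\ge a_q$;
\item[(iii)] $\|1\wedge(d/H)\|_q\le1\wedge\{(d+a_q)/\lambda\}$ for $d>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $\lambda=0$ is immediate, so let $\lambda>0$. By convexity and independence, $\E e^{\theta H}\le\exp\{\lambda(e^\theta-1)\}$ for all real $\theta$.

For (i), use $x^q\le(q/(e\theta))^qe^{\theta x}$ with $\theta=\log(1+q/\lambda)$. This gives $\|H\|_q\le q/\theta$, which is at most $\lambda+q/2$ because $\log(1+x)\ge x/(1+x/2)$ for $x\ge0$.

For (ii), write
\[
\Gamma(q)\,\E(z+H)^{-q}=\int_0^\infty\theta^{q-1}e^{-z\theta}\,\E e^{-\theta H}\,d\theta
\]
and substitute $y=1-e^{-\theta}$. Since $\theta\le2\sinh(\theta/2)=y/\sqrt{1-y}$, the integral is at most
\[
\int_0^1y^{q-1}(1-y)^{z-a_q}e^{-\lambda y}\,dy\le\int_0^\infty y^{q-1}e^{-(z-a_q+\lambda)y}\,dy=\frac{\Gamma(q)}{(z-a_q+\lambda)^q}.
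\]

For (iii), note that $1\wedge(d/H)\le(d+a_q)/(H+a_q)$, and apply (ii) with $z=a_q$.
\end{proof}

\begin{lemma}\label{lem:stable}
If $\D$ and $\D'$ differ in at most $J$ positions, then $t_c(\D')\le t_{c+J}(\D)$ for every $c\ge0$.
\end{lemma}

\begin{proof}
It suffices to show that $\hat r_{f,c}(t;\D')\le\hat r_{f,c+J}(t;\D)$ for all $f$ and $t$. Let $A=A_f(t)$ and $B=F_f-A$ be computed on $\D$, and let $A'$ and $B'$ be computed on $\D'$. Then $A'\le A+J$ and $B'\ge B-J$. If $B\le c+J$, then $\hat r_{f,c+J}(t;\D)=1$ and there is nothing to prove. Otherwise $B'>c$. On $\{x\ge0,\,y>c\}$, the function $(y-c)/(x+y)$ is nonincreasing in $x$ and nondecreasing in $y$. Therefore
\[
1-\hat r_{f,c}(t;\D')=\frac{B'-c}{A'+B'}\ge\frac{B-J-c}{A+B}=1-\hat r_{f,c+J}(t;\D).\qedhere
\]
\end{proof}

\subsection{From weights to subsamples}
Let $U_1,\dots,U_n$ be i.i.d.\ uniform on $(0,1)$ and independent of everything else. For a fixed $f$, define
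\[
I=\{i:U_i\le f(X_i)\},\qquad N=|I|,\qquad M(t)=\#\{i\in I:S_i>t\},\qquad \hat p_f(t)=\frac{M(t)}N,
\]
with $\hat p_f=0$ if $N=0$. Suppose $\mu_f>0$. Given $I$ and the observations outside $I$, the observations in $I$ are i.i.d.\ from the distribution $Q_f$ with density $f(x)/\mu_f$ with respect to $P$. Under $Q_f$, the score exceeds $t$ with probability $r_f(t)$.

\begin{lemma}\label{lem:thin}
For every $f$, every threshold rule $T$ and every $c\ge0$,
\begin{align}
\E\big[\hat p_f(T)^k+\One{N=0}\mid\D\big]&\le\hat r_{f,a}(T)^k,\label{eq:thin1}\\
\hat r_{f,c}(T)&\le\E[\hat p_f(T)\mid\D]+\Big(1\wedge\frac{c+1}{F_f}\Big).\label{eq:thin2}
\end{align}
If $f$ is an indicator, then~\eqref{eq:thin1} holds with $0$ in place of $a$.
\end{lemma}

\begin{proof}
Condition on $\D$, and write $A=A_f(T)$, $F=F_f$, $M=M(T)$ and $H=N-M$. All claims are trivial if $F=0$, so assume $F>0$. The variables $M$ and $H$ are independent. Each is a sum of independent Bernoulli variables, and their means are $A$ and $F-A$. For an indicator, $M=A$ and $N=F$, which gives the last claim.

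Put $z=A+a$. Lemma~\ref{lem:moments}(i) gives $\E M^k\le z^k$. For $H>0$, the function $y\mapsto y/(y^{1/k}+H)^k$ has derivative $H(y^{1/k}+H)^{-k-1}$, so it is increasing and concave. Jensen's inequality with $y=M^k$ yields
\[
\E\big[\hat p_f(T)^k+\One{N=0}\mid H\big]\le\Big(\frac z{z+H}\Big)^k.
\]
This also holds for $H=0$, where both sides equal $1$. The right side is at most $1$, and by Lemma~\ref{lem:moments}(ii) its mean is at most $(z/F)^k$. This proves~\eqref{eq:thin1}.

Let $N_{-i}=|I\setminus\{i\}|$, whose mean is at most $F$. By Jensen's inequality,
\[
\E\,\hat p_f(T)=\sum_{i:S_i>T}f(X_i)\,\E\frac1{1+N_{-i}}\ge\frac A{F+1}\ge\frac{A-1}F .
\]
Together with $\hat r_{f,c}\le1$, this gives~\eqref{eq:thin2}.
\end{proof}

Call two samples \emph{$f$-close} if they differ in at most $J$ positions, and $f$ is positive at the features of both samples in each of these positions.

\begin{lemma}\label{lem:transfer}
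Fix $f$. Let $T_1$ and $T_2$ be threshold rules with $T_1(\D')\le T_2(\D)$ for all $f$-close $\D$ and $\D'$. Then
\begin{align}
\E\,r_f(T_2)^k&\le\E\big[\hat r_{f,a}(T_1)^k\,\One{T_1<\infty}\big],\label{eq:up}\\
\E\,\hat p_f(T_2)^k&\le\E\Big[\Big(r_f(T_1)+\Big(1\wedge\frac k{2N}\Big)\Big)^k\Big].\label{eq:down}
\end{align}
If $f$ is an indicator, then~\eqref{eq:up} holds with $0$ in place of $a$.
\end{lemma}

\begin{proof}
If $\mu_f=0$, both left sides vanish, so assume $\mu_f>0$. Condition on $I$ and on the observations outside $I$, and suppose $N\ge1$. Attach an independent uniform variable $\theta$ to each observation in $I$. On $\mathcal W=\{f>0\}\times\mathcal Y\times(0,1)$, define
\[
V(x,y,\theta)=Q_f\{S>s(x,y)\}+\theta\,Q_f\{S=s(x,y)\},
\]
where $S$ denotes the score. This is the randomized probability integral transform, so it is uniform under $Q_f\otimes\mathrm{Unif}(0,1)$. Moreover, for every $t\in\R\cup\{\infty\}$,
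\begin{equation}\label{eq:sandwich}
\{V<r_f(t)\}\subseteq\{S>t\}\subseteq\{V\le r_f(t)\}.
\end{equation}
Regard $T_1$ and $T_2$ as functions of the observations in $I$. Changing at most $J$ of these within $\mathcal W$ produces an $f$-close sample.

Since $r_f$ is nonincreasing, Lemma~\ref{lem:coupling}(a) applies to $u=r_f(T_2)$ and $\tilde u=r_f(T_1)$. Jensen's inequality gives $v^k\le\beta(v)$. Using~\eqref{eq:sandwich} and removing the conditioning, we obtain
\[
\E\big[r_f(T_2)^k\One{N\ge1}\big]\le\E\,\hat p_f(T_1)^k .
\]
Every sample is $f$-close to itself, so $T_1\le T_2$. On $\{T_1=\infty\}$ we therefore have $r_f(T_2)=\hat p_f(T_1)=0$. Hence
\[
\E\,r_f(T_2)^k\le\E\big[\big(\hat p_f(T_1)^k+\One{N=0}\big)\One{T_1<\infty}\big].
\]
Now~\eqref{eq:thin1} gives~\eqref{eq:up} and its version for indicators.

For~\eqref{eq:down}, apply Lemma~\ref{lem:coupling}(b) to $u=r_f(T_1)$ and $\tilde u=r_f(T_2)$, together with the second inclusion in~\eqref{eq:sandwich}. Lemma~\ref{lem:moments}(i) and $\beta\le1$ give $\beta(v)^{1/k}\le v+(1\wedge\frac k{2N})$. The event $\{N=0\}$ contributes nothing to the left side.
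\end{proof}

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:main}}
By Lemma~\ref{lem:stable}, the rules $T_1=t_a$ and $T_2=\hat t=t_{a+J}$ satisfy the hypothesis of Lemma~\ref{lem:transfer} for every $f$. Integrating~\eqref{eq:up} over $f\sim\Pi$ gives
\[
\E\,R(\hat t)^k\le\E\big[\|\hat r_{f,a}(t_a)\|_\Pi^k\,\One{t_a<\infty}\big]\le\alpha^k,
\]
where the last step is the definition of $t_a$. For indicators, take $T_1=t_0$ and $T_2=t_J$. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}
Write $c=a+J$, so that $J\le k+1$ and $c\le3(k+1)/2$. For a fixed $f$, both $N$ and $F_f$ are sums of independent $[0,1]$-valued variables with total mean $n\mu_f$.

\emph{Part (a).} The upper bound is Theorem~\ref{thm:main}. Let $T_2=t_{c+J}$. We claim that, almost surely,
\[
\|\hat r_{f,c+J+1}(T_2)\|_\Pi>\alpha .
\]
If $T_2$ is finite, its defining criterion fails just to the left of $T_2$. There each $A_f$ exceeds $A_f(T_2)$ by at most $1$, because the scores are distinct. If $T_2=\infty$, the criterion fails at $\max_iS_i$, where $A_f=0=A_f(T_2)$. This proves the claim.

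Now take norms over $f$, $\D$ and $(U_i)$ jointly. Use~\eqref{eq:thin2} with the inequalities of Minkowski and Jensen, and then~\eqref{eq:down} with $T_1=\hat t$, which applies by Lemma~\ref{lem:stable}:
\[
\alpha\le\|\hat p_f(T_2)\|_k+\Big\|1\wedge\frac{c+J+2}{F_f}\Big\|_k
\le\|r_f(\hat t)\|_k+\Big\|1\wedge\frac k{2N}\Big\|_k+\Big\|1\wedge\frac{c+J+2}{F_f}\Big\|_k .
\]
We have $k/2+a\le3k/2$ and $c+J+2+a\le3k+5\le8k$. By Lemma~\ref{lem:moments}(iii), applied for each $f$, the last two terms sum to at most $(3/2+8)\Delta_k\le10\Delta_k$.

\emph{Part (b).} Fix $f$. Given $N$, we have $M(t)\sim\mathrm{Bin}(N,r_f(t))$. Hence Lemma~\ref{lem:moments}(i) gives $\|\hat p_f(t)\|_q\le r_f(t)+\|1\wedge\frac q{2N}\|_q$. By~\eqref{eq:thin2} and Lemma~\ref{lem:moments}(iii),
\[
\|\hat r_{f,c}(t)\|_q\le r_f(t)+\Big(1\wedge\frac{q/2+a_q}{n\mu_f}\Big)+\Big(1\wedge\frac{c+1+a_q}{n\mu_f}\Big)\le r_f(t)+7\Big(1\wedge\frac q{n\mu_f}\Big),
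\]
since $q/2+a_q\le3q/2$ and $c+1+a_q\le2q+3\le5q$. As $q\ge k$, Minkowski's integral inequality yields
\begin{equation}\label{eq:mixed}
\big(\E\,\|\hat r_{f,c}(t)\|_\Pi^q\big)^{1/q}\le R(t)+7\Delta_q .
\end{equation}
The event $\{\hat t>t\}$ equals $\{\|\hat r_{f,c}(t)\|_\Pi>\alpha\}$, so Markov's inequality proves the first claim. Taking $q=k$ and $t\to\infty$ proves the second. For the third, take $q=\epsilon/(14\delta)\ge k$. Then $7\Delta_q\le\epsilon/2$, and the bound is at most $(1-\epsilon/(2\alpha))^q\le\exp\{-\epsilon^2/(28\alpha\delta)\}$.

\emph{Part (c).} The bound $\alpha$ is trivial, and we may assume $\delta<\infty$. Then $\mu_f>0$ for $\Pi$-almost every $f$, and $R$ is continuous with limits $1$ at $-\infty$ and $0$ at $\infty$. For $14k\delta\le\epsilon<\alpha$, choose $t$ with $R(t)=\alpha-\epsilon$. The event $\{\alpha-R(\hat t)>\epsilon\}$ implies $\hat t>t$. By part (b),
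\[
\E\big(\alpha-R(\hat t)\big)_+\le14k\delta+\int_0^\infty e^{-\epsilon^2/(28\alpha\delta)}\,d\epsilon=14k\delta+\sqrt{7\pi\alpha\delta}.
\]
Finally, $\sqrt{7\pi}<5$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{Part (a).} Fix $t\in\R$ and $j\in[K]$, and choose $y$ with $s(x_j,y)>t$. Let $P'$ be the mixture of $P$ and the point mass at $(x_j,y)$, with weights $n/(n+k)$ and $k/(n+k)$. As measures, $(P')^n\ge(1+k/n)^{-n}P^n\ge e^{-k}P^n$. If $T\le t$ and $f(x_j)\ge1/2$, the $f$-weighted miscoverage rate under $P'$ is at least
\[
\frac{kf(x_j)}{n\mu_f+kf(x_j)}\ge\frac k{2n\mu_f+k}\ge\frac13\Big(1\wedge\frac k{n\mu_f}\Big),
\]
where $\mu_f$ is computed under $P$. Validity under $P'$ gives
\[
\alpha^k\ge(3e)^{-k}\,\PP_P\{T\le t\}\int_{\{f(x_j)\ge1/2\}}\Big(1\wedge\frac k{n\mu_f}\Big)^k\,\Pi(df).
\]
Sum over $j$ and let $t\to\infty$.

\emph{Part (b).} We use two applications of the classical two-point method. Put $\Lambda=n\mu\alpha$, and write the supremum in the statement as $\alpha\sigma$. For $\eta\in[0,1/2]$, define $P_\eta\in\mathcal P_\mu$ as follows. Given $X=0$, $Y$ is uniform on $[0,1]$. Given $X=1$, $Y$ has density $1+\eta$ on $(1-\alpha,1]$ and density $1-\eta\alpha/(1-\alpha)$ on $[0,1-\alpha]$. Let $R_\eta$ be the function $R$ under $P_\eta$. For every $t$,
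\begin{equation}\label{eq:Reta}
R_\eta(t)\ge(1+\eta)\,(R_0(t)\wedge\alpha),\qquad\text{with equality if }R_0(t)\le\alpha .
\end{equation}
Bound the Kullback--Leibler divergence by the $\chi^2$-divergence. With $p=(1+\eta)\alpha\in[\alpha,3/4]$, this gives
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_0^n\,\|\,P_\eta^n)\le n\mu\,\frac{(\eta\alpha)^2}{p(1-p)}\le4\Lambda\eta^2 .
\end{equation}
Independent auxiliary randomness does not change this divergence.

First take $\eta=\frac14(1\wedge\Lambda^{-1/2})$. By~\eqref{eq:KL} and Pinsker's inequality, the total variation distance between $P_0^n$ and $P_\eta^n$ is at most $1/2$. Under either distribution, validity implies $\E R(T)\le\alpha$, and hence $\E|R(T)-\alpha|\le2\alpha\sigma$. By~\eqref{eq:Reta},
\[
|R_0(t)-\alpha|+|R_\eta(t)-\alpha|\ge\frac{\eta\alpha}{1+\eta}\ge\frac{2\eta\alpha}3\qquad\text{for all }t.
\]
Integrating at $t=T$ against the minimum of the two measures gives $4\alpha\sigma\ge\eta\alpha/3$. That is,
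\begin{equation}\label{eq:first}
\sigma\ge\tfrac1{48}\,(1\wedge\Lambda^{-1/2}).
\end{equation}

Next take $\eta=\frac12\wedge\frac k{32\Lambda}$. We show that $\sigma\ge\eta/48$, and may assume $\sigma<\eta/8$. By Markov's inequality, the event $E=\{R_0(T)\ge\alpha(1-\eta/4)\}$ has probability at least $1/2$ under $P_0$. On $E$, \eqref{eq:Reta} and $\eta\le1/2$ give
\[
R_\eta(T)\ge\alpha(1+\eta)(1-\eta/4)\ge\alpha(1+5\eta/8)\ge\alpha e^{\eta/2}.
\]
By validity, $E$ has probability at most $e^{-k\eta/2}$ under $P_\eta$. The data-processing inequality and~\eqref{eq:KL} now give
\[
\frac{k\eta}4-\log2\le\mathrm{KL}(P_0^n\,\|\,P_\eta^n)\le4\Lambda\eta^2\le\frac{k\eta}8 .
\]
So $k\eta\le8\log2$, and $\Lambda\eta^2\le k\eta/32<1$. Thus $\eta\le1\wedge\Lambda^{-1/2}$, and~\eqref{eq:first} gives $\sigma\ge\eta/48$.

We have shown that $\sigma\ge\frac1{1536}(1\wedge\frac k\Lambda)$. Averaging this with~\eqref{eq:first} gives
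$\sigma\ge\frac1{3072}\min\{1,\ k/\Lambda+\Lambda^{-1/2}\}$.
Multiplying by $\alpha$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:ext}}
Let $f_{m+1}$ be a further independent draw from $\Pi$. Let $t^\circ$ be the threshold of Algorithm~\ref{alg:main} for the empirical distribution of $f_1,\dots,f_{m+1}$. Since $\hat r_{f_{m+1},a+J}\le1$, we have $\hat t_{\rm MC}\ge t^\circ$. Also, $t^\circ$ is symmetric in the $m+1$ functions. Therefore
\[
\E\,r_{f_{m+1}}(\hat t_{\rm MC})^k\le\E\,r_{f_{m+1}}(t^\circ)^k=\E\Big[\frac1{m+1}\sum_{l=1}^{m+1}r_{f_l}(t^\circ)^k\Big]\le\alpha^k,
\]
by Theorem~\ref{thm:main} applied conditionally on the functions. The tail bound follows from Markov's inequality applied to the statistic in~\eqref{eq:mc}, using~\eqref{eq:mixed} with $q=k$.

For~\eqref{eq:part}, let $f$ be the indicator of a group $g$, and let $\D$ and $\D'$ be $f$-close. The two samples agree outside $g$, so $\hat r_{g',0}$ is the same on both for every $g'\ne g$. The proof of Lemma~\ref{lem:stable} gives $\hat r_{g,0}(t;\D')\le\hat r_{g,J}(t;\D)$. Hence $t_0(\D')\le\hat t_{\rm part}(\D)$. Apply~\eqref{eq:up} for indicators with $T_1=t_0$ and $T_2=\hat t_{\rm part}$, and average over $g$ as in the proof of Theorem~\ref{thm:main}. \qed

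\subsection{Proof of Proposition~\ref{prop:LR}}
For (a), all the functions coincide, so $\gamma$ cancels from~\eqref{eq:LR}. A finite threshold then requires at least $\alpha^{-k}$ blocks to lie entirely in the group. The expected number of such blocks is at most $(n/k)\mu^k$, and Markov's inequality gives the claim.

For (b), take $\mathcal X=\{0,1\}$, $s(x,y)=|y|$ and $Y=X$. Let $\Pi$ be uniform on the two functions $x\mapsto1$ and $x\mapsto x$. Fix $n$, and let $\PP\{X=1\}>0$ tend to $0$. With probability tending to $1$, all training and calibration features equal $0$. On this event, if the draw $f$ is $x\mapsto x$, then~\eqref{eq:LR} at $t=0$ reads
\[
m'+1\le\alpha^2\,\#\{i\le m:f_i\equiv1\}.
\]
When this holds, $T_{\rm LR}=0$ and $r_f(T_{\rm LR})=1$. Hence
\[
\sup_P\E\,r_f(T_{\rm LR})^2\ge\tfrac12\,\PP\big\{\mathrm{Bin}(m,1/2)\ge(m'+1)/\alpha^2\big\},
\]
and the right side tends to $1/2$ as $n\to\infty$. \qed

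\end{document}
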